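# MINIMAX RANK SELECTION IN MULTI-INDIVIDUAL GAUSSIAN MATRIX REGRESSION BELOW THE INDIVIDUAL NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matrix regression with shared row and column subspaces, each individual has its own coefficient matrix of rank $r$. We determine how many individuals are needed to learn $r$ when none of these matrices can be estimated. Suppose that the design is standard Gaussian, the noise is Gaussian with unknown variance, the responses have bounded variance, and the shared subspaces are known and $K$-dimensional. Fix $r$, and let $\delta_1\ge\dots\ge\delta_r$ be lower bounds on the singular values, with $\delta_1$ below a small constant. For every number $m\ge1$ of observations per individual, the minimax number of individuals has order $\prod_{j\le r}\{1+K^2/(m^2\delta_j^4)\}$. Thus pooling $n$ individuals lowers the smallest detectable singular value by a factor $n^{1/(4r)}$. When $(\log n)^2\le r\le K/2$ and $m\ge rK$, the gain instead has exact order $\log(nr)/\log r$. Both rates are attained in polynomial time. Unknown subspaces cost at most an additive term. If each individual has its own unknown, well-conditioned design covariance, the answer changes. For fixed $r\ge2$, a small common bound $\delta$, and $\log(1/\delta)\lesssim m\lesssim K/\log(1/\delta)$, the required number of individuals is $K^{\Theta(\log(1/\delta))}$.

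**MSC.** Primary 62J05, 62C20; secondary 62H15.

**Keywords.** Homogeneity pursuit, matrix data, minimax testing, rank selection, weak factors.

## 1. Introduction

### 1.1. The Individual Rank in Matrix Regression

Studies with matrix-valued covariates often include many individuals but observe each one only a few times. Wang, Zhang, Li and Zhang (2025) model the coefficient matrix of individual $i$ as
$$\mathbf B_i=\mathbf C\mathbf L_{1i}\mathbf L_{2i}^\top\mathbf R^\top .$$
The factors $\mathbf C$ and $\mathbf R$ are shared and have $K_1$ and $K_2$ columns. The individual loadings $\mathbf L_{1i}$ and $\mathbf L_{2i}$ have $r$ columns. The dimensions $K_1,K_2$ count the directions used by the population, while $r$ counts the factors acting within one individual. The constraint $r<\min(K_1,K_2)$ distinguishes this model from an ordinary Tucker decomposition.

Those authors select $r$ from separate estimates of the $\mathbf B_i$. Their guarantee requires enough observations to estimate every individual, and this requirement increases with $n$. Their simulations also fix $m=16$ and suggest that a large $n$ can make up for a small $m$. This raises a basic question for homogeneity pursuit: can the structure within an individual be learned from a population in which no individual can be estimated, and at what cost?

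Learning the shared subspaces does not settle the question. The singular vectors of the $\mathbf B_i$ may point in unrelated directions inside those subspaces. The averages of $\mathbf B_i$ and $\mathbf B_i\mathbf B_i^\top$ then need not reveal $r$. Meanwhile, a single individual cannot resolve singular values much below $\sqrt{K/m}$.

We answer the question by testing rank $r$ against smaller ranks. Unless stated otherwise, the design is standard Gaussian, the noise is Gaussian, the response variance is bounded, and the shared subspaces are known with $K_1=K_2=K$. Our contributions are as follows.

1. **A product law.** For fixed $r$, every $m\ge1$, and $\delta_1$ below a constant depending on $r$, the minimax number of individuals is
$$n^*\asymp\prod_{j=1}^r\Big(1+\frac{K^2}{m^2\delta_j^4}\Big).$$
Each factor below the individual noise level multiplies the cost. One observation per individual is enough if $n$ is large enough.

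2. **A logarithmic law.** For large $n$, $(\log n)^2\le r\le K/2$ and $m\ge rK$, the smallest detectable singular value is $\sqrt{K/m}\,\log r/\log(nr)$, up to universal constants.

3. **A selection procedure.** We attain the product law with one eigenvalue computation per individual and no estimate of any $\mathbf B_i$. Under a diversity condition, the procedure selects $(r,K_1,K_2)$ jointly when the subspaces are unknown, at an additional additive cost.

4. **The cost of heterogeneous designs.** Let each individual have an unknown covariance between $\frac12\mathbf I$ and $\frac32\mathbf I$. For fixed $r\ge2$, small $\delta$, and $\log(1/\delta)\lesssim m\lesssim K/\log(1/\delta)$, we show that $\log n^*\asymp\log K\,\log(1/\delta)$.

### 1.2. Related Literature

Rank selection and signal detection for one matrix are studied by Bunea, She and Wegkamp (2011) and Carpentier and Nickl (2015). In spiked models, weak factors do not separate from the noise spectrum (Baik, Ben Arous and Péché, 2005), although they retain a bounded amount of information (Onatski, Moreira and Hallin, 2014). We quantify how information about their number accumulates across individuals.

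Shared subspaces have been studied in multi-task regression (Tripuraneni, Jin and Jordan, 2021; Niu, Su, Xu and Yang, 2024; Cai, Chakraborty and Kpotufe, 2026) and for collections of noisy matrices (Agterberg, 2026). These works concern the common span. For the individual rank, the closest result we know is that of Wang et al. (2025).

The low-signal theory of orbit recovery (Bandeira et al., 2023) relates sample size to the degree of separating invariants. In fixed dimension it suggests the power $\delta^{-4r}$. Our problem also requires the dependence on $K$ and $m$, allows singular values on different scales, and lets the spectra vary across individuals. Learning a population of poorly observed parameters appears in Tian, Kong and Valiant (2017).

Several of our tools have established origins. Imaginary noise removes Gaussian measurement error in Stefanski (1989) and Novick and Stefanski (2002). Moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our large-rank lower bound adapts the Chebyshev construction that Wu and Yang (2019) use for support size. Controlling the lower tail of a partition function through overlaps is familiar from directed polymers (Carmona and Hu, 2002). The upper bound for unknown covariances uses polynomial inversion as in Kong and Valiant (2018).

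### 1.3. Notation

Matrices and vectors are boldface. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\sigma_j(\cdot)$ for the operator norm, the Frobenius norm and the ordered singular values. For a random variable, $\|\cdot\|_u$ is the $L^u$ norm. The imaginary unit is $\mathrm i$. Neither $\mathbf A^\top$ nor $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$ involves conjugation. The $k$th elementary symmetric polynomial is $e_k$, and $\operatorname{sinc}x=\sin x/x$. Constants $c,C>0$ are universal unless stated otherwise and may change between lines.

### 1.4. Outline of the Paper

Section 2 sets up the problem, and Section 3 gives the procedure. Section 4 states the minimax rates. Section 5 treats unknown subspaces and other designs, and Section 6 discusses what remains open. All proofs are in the appendices.

## 2. Model Framework

### 2.1. Matrix Regression with Shared Subspaces

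We observe
$$Y_{ij}=\langle\mathbf X_{ij},\mathbf B_i\rangle+\varepsilon_{ij},\qquad \mathbf B_i=\mathbf C\mathbf G_i\mathbf R^\top\in\mathbb R^{p_1\times p_2},\qquad i\le n,\ j\le m.$$
The matrices $\mathbf C$ and $\mathbf R$ have orthonormal columns, and the $\mathbf G_i\in\mathbb R^{K_1\times K_2}$ are nonrandom.

**Assumption 2.1 (Gaussian Design and Noise).** The entries of the $\mathbf X_{ij}$ are standard normal, $\varepsilon_{ij}\sim N(0,\tau_i^2)$, and all these variables are independent. The $\tau_i$ are unknown, and $\operatorname{Var}(Y_{ij})\le2$.

If $\mathbf C$ and $\mathbf R$ are known, the pairs $(\mathbf C^\top\mathbf X_{ij}\mathbf R,Y_{ij})$ are sufficient. Outside Section 5.1 we therefore identify $\mathbf B_i$ with $\mathbf G_i$ and take $K_1=K_2=K$. For unequal dimensions, padding gives our upper bounds with $K=\max(K_1,K_2)$, and restriction to a square block gives our lower bounds with $K=\min(K_1,K_2)$.

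### 2.2. The Testing Problem

For $1\le r\le K$ and $\delta_1\ge\dots\ge\delta_r>0$, consider
$$
\begin{aligned}
H_0&:\ \operatorname{rank}(\mathbf B_i)\le r-1\quad\text{for all }i,\\
H_1&:\ \operatorname{rank}(\mathbf B_i)=r\ \text{ and }\ \sigma_j(\mathbf B_i)\ge\delta_j\quad\text{for all }i\text{ and }j\le r .
\end{aligned}
$$
The risk of a possibly randomized test is the sum of its maximal error probabilities under the two hypotheses. Let $n^*$ be the least $n$ at which risk at most $1/3$ is attainable. When all $\delta_j$ equal $\delta$, let $\delta^*$ be the infimum of the values of $\delta$ at which this risk is attainable for a given $n$. Put
$$\theta_j=\frac{m\delta_j^2}{K},\qquad N=\prod_{j=1}^r(1+\theta_j^{-2}).$$

## 3. Selection Methodology

### 3.1. Removing the Noise by Complex Perturbation

Generate independent standard Gaussian matrices $\mathbf X'_{ij}$ and set
$$\boldsymbol\Xi_i=\sum_{j=1}^mY_{ij}(\mathbf X_{ij}+\mathrm i\,\mathbf X'_{ij}).$$
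Let $\Gamma_m$ have the gamma distribution with shape $m$ and scale one.

**Proposition 3.1 (Gamma Identity).** Under Assumption 2.1, let $F$ be an entire function of a matrix argument with $\mathbb E|F(\boldsymbol\Xi_i)|<\infty$. Suppose that $z\mapsto F(z\mathbf B_i)$ is either a polynomial or the Fourier transform of a finite signed measure with compact support in $(-1,1)$. Then
$$\mathbb EF(\boldsymbol\Xi_i)=\mathbb EF(\Gamma_m\mathbf B_i).$$

In expectation, these functions see a noiseless positive multiple of $\mathbf B_i$, which has the correct rank. The identity holds for every $m\ge1$ and every noise variance.

### 3.2. The Selection Algorithm

For a complex $K\times K$ matrix $\mathbf A$, let $z_1^2,\dots,z_K^2$ be the eigenvalues of $\mathbf A^\top\mathbf A$. With $c_0$ from Lemma A.1, define
$$\omega_k=\frac{c_0}{4\sqrt{K(m\vee k)}},\qquad \psi_k(z)=1-\operatorname{sinc}(\omega_kz),$$
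$$F_k(\mathbf A)=e_k\big(\psi_k(z_1),\dots,\psi_k(z_K)\big).$$
Since $\psi_k$ is even, the signs of the $z_j$ do not matter. On real matrices, $F_k$ vanishes below rank $k$ and is positive otherwise. The function $\psi_k$ is quadratic near zero and bounded on the real line, so strong factors do not inflate the variance.

**Algorithm 1 (Selection of the Individual Rank).**

*Input:* the data and a level $\alpha\in(0,1)$.

1. Form $\boldsymbol\Xi_1,\dots,\boldsymbol\Xi_n$.
2. For $k=1,\dots,K$, compute $T_k=n^{-1}\sum_i\operatorname{Re}F_k(\boldsymbol\Xi_i)$.
3. Return the largest $k$ with $T_k>(2C_1)^k/\sqrt{\alpha n}$ as $\widehat r$, where $C_1$ is the constant in (A.4). Return zero if there is no such $k$.

The cost is $O(mK^2+K^3)$ arithmetic operations per individual. The algorithm uses neither the $\delta_j$ nor the $\tau_i$.

## 4. Minimax Theory

### 4.1. The Product Law

**Theorem 4.1 (Number of Individuals).** Under Assumption 2.1, let $m\ge1$ and $1\le r\le K$.

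(a) Under $H_0$, Algorithm 1 satisfies $\mathbb P(\widehat r\ge r)\le\alpha/3$. Under $H_1$, it satisfies $\mathbb P(\widehat r\ne r)\le\alpha/3$ whenever
$$n\ge\alpha^{-1}\{C(1+r/m)^2\}^r\,N .$$

(b) If $\delta_1\le cr^{-2}$ and $n\le(cr^{-12})^rN$, every test has risk at least $1/2$.

In particular, $n^*\asymp N$ when $\delta_1\le cr^{-2}$, with constants depending only on $r$.

For fixed $r$, small constant $\delta_j$ and $m\le K$, the theorem gives $n^*\asymp(K/m)^{2r}$. Thus a single observation from each of order $K^{2r}$ individuals determines the rank, and this order is necessary.

The lower bound does not rely on extreme spectra. When all $\delta_j=\delta$, its proof compares ranks exactly $r-1$ and $r$, with every nonzero singular value in $[\delta,2r\delta]$. Under each hypothesis, the individuals differ only in their singular vectors.

**Corollary 4.2 (Smallest Detectable Singular Value).** Under Assumption 2.1, suppose that $m\ge r$ and $\Delta=\sqrt{K/m}\;n^{-1/(4r)}\le1$. Then
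$$cr^{-3}\Delta\le\delta^*\le C\Delta .$$

### 4.2. Large Individual Ranks

The gain $n^{1/(4r)}$ is bounded once $r\gtrsim\log n$. A different test, which counts singular values through a smoothed indicator, can still benefit from pooling.

**Theorem 4.3 (Logarithmic Law).** Under Assumption 2.1, suppose that $n\ge C$, $(\log n)^2\le r\le K/2$ and $m\ge rK$. Then, up to universal constants,
$$\delta^*\asymp\sqrt{\frac Km}\;\frac{\log r}{\log(nr)} .$$
The upper bound is attained in polynomial time.

In this range, pooling improves the order of the threshold exactly when $r=n^{o(1)}$.

## 5. Unknown Subspaces and Other Designs

### 5.1. Joint Selection of the Three Ranks

Now let $\mathbf C,\mathbf R,K_1,K_2$ be unknown. Write $p=\max(p_1,p_2)$ and $K=\max(K_1,K_2)$. Assign each individual to a set $I$ by an independent fair coin, form $\boldsymbol\Xi_i$ from the full covariates, and put
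$$\widehat{\mathbf M}_C=\frac{2}{nm(m+1)}\sum_{i\in I}\operatorname{Re}(\boldsymbol\Xi_i\boldsymbol\Xi_i^\top).$$
Define $\widehat{\mathbf M}_R$ in the same way from $\boldsymbol\Xi_i^\top\boldsymbol\Xi_i$. Let $\widehat{\mathbf C}$ and $\widehat{\mathbf R}$ contain the eigenvectors whose eigenvalues exceed
$$\eta=C\sqrt{(1+p^2/m^2)\log(2p)/(\alpha n)},$$
and let $\widehat K_1,\widehat K_2$ count their columns. Apply Algorithm 1 to $(\widehat{\mathbf C}^\top\mathbf X_{ij}\widehat{\mathbf R},Y_{ij})$ for $i\notin I$, padding the covariates to a square with independent standard normal entries.

**Theorem 5.1 (Joint Rank Selection).** Suppose that Assumption 2.1 and $H_1$ hold, and that
$$n^{-1}\textstyle\sum_i\mathbf G_i\mathbf G_i^\top\succeq\lambda\mathbf I,\qquad n^{-1}\sum_i\mathbf G_i^\top\mathbf G_i\succeq\lambda\mathbf I .$$
Then $(\widehat r,\widehat K_1,\widehat K_2)=(r,K_1,K_2)$ with probability at least $1-\alpha$, provided that
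$$\alpha n\ge\{C(1+r/m)^2\}^rN+C\lambda^{-2}(1+p^2/m^2)\log(2p).$$

This quantifies the value of homogeneity for rank selection. Take $r$, $m$ and a small $\delta$ fixed, and $\lambda\asymp1/K$. Without shared subspaces, Theorem 4.1 requires order $p^{2r}$ individuals. With them, order $K^{2r}+K^2p^2\log p$ individuals suffice.

### 5.2. Isotropic Designs and Logistic Regression

We return to known subspaces. When $2r\le m\le K$, the upper bound needs only two moment conditions.

**Proposition 5.2 (Beyond the Gaussian Linear Model).** Let the observations be independent, and identically distributed within each individual. Suppose that $\|\mathbf B_i\|_{\rm F}\le1$ and, for all $\mathbf H$,
$$\mathbb E[Y_{ij}\mathbf X_{ij}]=a_i\mathbf B_i,\qquad \mathbb E[Y_{ij}^2\langle\mathbf X_{ij},\mathbf H\rangle^2]\le v\|\mathbf H\|_{\rm F}^2,$$
where $0<a\le a_i\le1$. If $2r\le m\le K$, then $n^*\le C(r,a,v)N$.

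This covers linear regression with individual-specific isotropic sub-Gaussian designs and independent centered noise of bounded variance. By Stein's identity, it also covers matrix logistic regression with standard Gaussian design.

### 5.3. The Cost of Heterogeneous Covariances

Wang et al. (2025) allow the design covariance to vary across individuals. The product law fails in that setting.

**Theorem 5.3 (Unknown Individual Covariances).** Modify Assumption 2.1 so that $\operatorname{vec}(\mathbf X_{ij})\sim N(0,\boldsymbol\Sigma_i)$, where the $\boldsymbol\Sigma_i$ are unknown and $\frac12\mathbf I\preceq\boldsymbol\Sigma_i\preceq\frac32\mathbf I$. Fix $r\ge2$ and let all $\delta_j=\delta$. There are constants $c,C$ depending only on $r$ such that, if
$$\delta\le c\qquad\text{and}\qquad C\log(1/\delta)\le m\le cK/\log(1/\delta),$$
then
$$K^{c\log(1/\delta)}\le n^*\le K^{C\log(1/\delta)} .$$

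For $\delta=1/K$ and $m$ in this range, the required population is polynomial in $K$ under Assumption 2.1. It is $K^{\Theta(\log K)}$ under unknown individual covariances.

## 6. Conclusion and Discussion

The individual rank can be learned without estimating any individual. Under standard Gaussian design, the gain from pooling is polynomial in $n$ at fixed rank and at most logarithmic in the large-rank range of Theorem 4.3. Unknown individual covariances can make the required population quasi-polynomial.

Some gaps remain. For growing $r<(\log n)^2$, the bounds in Corollary 4.2 differ by a factor of order $r^3$. For rectangular loadings, the product-law bounds match only when $K_1\asymp K_2$. The term involving $p$ in Theorem 5.1 is sufficient, but we have not shown it to be necessary, and it does not exploit sparsity of $\mathbf C$ or $\mathbf R$. Our lower bounds concern the linear model.

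## Appendix A: Analysis of the Tests

We omit the index $i$ when discussing one individual.

### A.1. Proof of Proposition 3.1

Let $\mathbf b=\operatorname{vec}(\mathbf B)$ and $s^2=\operatorname{Var}(Y_j)$. The case $s=0$ is trivial. Given $Y_j$, the vector $\operatorname{vec}(\mathbf X_j)$ is normal with mean $Y_j\mathbf b/s^2$ and covariance $\mathbf S=\mathbf I-\mathbf b\mathbf b^\top/s^2$. A standard normal vector is the sum of an $N(0,\mathbf S)$ vector and an independent standard normal multiple of $\mathbf b/s$. Hence, in distribution,
$$\boldsymbol\Xi=\gamma\mathbf B+s\chi(\mathbf Z_1+\mathrm i\mathbf Z_2),\qquad \gamma=\chi^2+\mathrm i\chi\zeta. \tag{A.1}$$
Here $\chi^2=\sum_jY_j^2/s^2$ is chi-squared with $m$ degrees of freedom, $\zeta\sim N(0,1)$, and $\operatorname{vec}(\mathbf Z_1),\operatorname{vec}(\mathbf Z_2)\sim N(0,\mathbf S)$. All four are independent.

The law of $\mathbf Z_1+\mathrm i\mathbf Z_2$ is invariant under multiplication by $e^{\mathrm it}$. Averaging over $t$ and using the mean value property gives
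$$\mathbb E[F(\boldsymbol\Xi)\mid\chi,\zeta]=F(\gamma\mathbf B). \tag{A.2}$$
For real $|t|<1$, we have $\mathbb E|e^{\mathrm it\gamma}|=(1-t^2)^{-m/2}$ and
$$\mathbb Ee^{\mathrm it\gamma}=\mathbb Ee^{(\mathrm it+t^2/2)\chi^2}=(1-2\mathrm it-t^2)^{-m/2}=(1-\mathrm it)^{-m}=\mathbb Ee^{\mathrm it\Gamma_m}.$$
Integration in $t$ proves the Fourier case. Differentiation at zero proves the polynomial case. ∎

### A.2. Proof of Theorem 4.1(a)

For an even entire function $f$, write $\Phi_f(\mathbf A)=\sum_{j\le K}f(z_j)$.

*Step 1 (Second moment).* Suppose that $\operatorname{rank}(\mathbf B)\le k$. Newton's identities give
$$F_k=\frac1{k!}\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\prod_{\text{cycles }o\text{ of }\pi}\Phi_{\psi_k^{|o|}} . \tag{A.3}$$
The function $\psi_k^l$ is the Fourier transform of a measure on $[-l\omega_k,l\omega_k]$ with total variation at most $2^l$. Lemma A.1, with $u=2k/l$ and $h=k$, yields
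$$\|\Phi_{\psi_k^l}(\boldsymbol\Xi)\|_{2k/l}\le Ck\,4^l .$$
Take $C$ to be an integer. The cycle lengths in (A.3) sum to $k$, so Hölder's inequality gives
$$\|F_k(\boldsymbol\Xi)\|_2\le\frac{4^k}{k!}\sum_{\pi\in S_k}(Ck)^{\#\text{cycles}(\pi)}=4^k\binom{Ck+k-1}{k}\le C_1^k. \tag{A.4}$$

*Step 2 (Mean).* Since $k\omega_k\|\mathbf B\|<1$, Proposition 3.1 applies to $F_k$. It gives $\mathbb EF_k(\boldsymbol\Xi)=0$ when $\operatorname{rank}(\mathbf B)<k$. Under $H_1$, use $1-\operatorname{sinc}x\ge\min(1,x^2)/7$ and $\mathbb P(\Gamma_m\ge m/2)\ge1/2$ to obtain
$$\mathbb EF_r(\boldsymbol\Xi)=\mathbb E\prod_{j\le r}\psi_r(\Gamma_m\sigma_j(\mathbf B))\ge c^r(1+r/m)^{-r}N^{-1/2}. \tag{A.5}$$

*Step 3 (Selection).* Put $t_k=(2C_1)^k/\sqrt{\alpha n}$. Under either hypothesis, Chebyshev's inequality gives $\mathbb P(|T_k-\mathbb ET_k|>t_k)\le\alpha4^{-k}$ for every $k\ge r$. These probabilities sum to at most $\alpha/3$.

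Under $H_0$, all these means vanish. Under $H_1$, they vanish for $k>r$, while (A.5) and the condition on $n$ give $\mathbb ET_r>2t_r$. ∎

### A.3. Proofs of Corollary 4.2 and the Upper Bound in Theorem 4.3

*Step 1 (One individual).* By (A.1), $\operatorname{Re}\boldsymbol\Xi=\chi^2\mathbf B+s\chi\mathbf Z_1$. With probability at least $0.9$, we have $cm\le\chi^2\le Cm$ and $\|\mathbf Z_1\|\le C\sqrt K$. By Weyl's inequality, thresholding $\sigma_r(\operatorname{Re}\boldsymbol\Xi)$ shows that
$$\delta^*\le C\sqrt{K/m}. \tag{A.6}$$

*Step 2 (The corollary).* If $n^{1/r}$ exceeds a large constant, apply Theorem 4.1(a) with $\alpha=1/2$ and $\delta=C\Delta$. Otherwise use (A.6). The lower bound follows by substituting $\delta=cr^{-3}\Delta$ in Theorem 4.1(b).

*Step 3 (Large rank).* If $r>n^{1/4}$, (A.6) suffices. Otherwise set
$$h=\tfrac14\log n,\qquad \Omega=\frac{c_0h}{4\sqrt{Km}},\qquad k=\lceil\log(8r)\rceil,\qquad f(x)=1-\operatorname{sinc}^{2k}\!\Big(\frac{\Omega x}{2k}\Big).$$
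Lemma A.1 with $u=2$ gives $\mathbb E|\Phi_f(\boldsymbol\Xi)|^2\le Cr^2n^{1/4}$. Therefore $T=n^{-1}\sum_i\operatorname{Re}\Phi_f(\boldsymbol\Xi_i)$ has variance at most $Cn^{-1/4}$.

On the real line, $0\le f\le1$ and $f(0)=0$. Proposition 3.1 thus gives $\mathbb ET\le r-1$ under $H_0$.

Under $H_1$, suppose that $\delta\ge8k/(m\Omega)$. On the event $\Gamma_m\ge m/2$, each of the $r$ nonzero terms is at least $1-4^{-k}\ge1-1/(8r)$. The complementary event has probability at most $e^{-m/8}\le1/(8r)$. Hence $\mathbb ET\ge r-1/4$.

Rejecting when $T>r-1/2$ therefore has risk $O(n^{-1/4})$. Since $r\le n^{1/4}$, the quantity $8k/(m\Omega)$ has the claimed order. ∎

### A.4. Auxiliary Lemma

**Lemma A.1.** There is a universal $c_0\in(0,1)$ with the following property. Let $f(x)=\int e^{\mathrm itx}\,d\mu(t)$ be even, with $f(0)=0$. Suppose that $\mu$ is supported on $[-\Omega,\Omega]$ and has total variation $\|\mu\|$. Under Assumption 2.1, if $\operatorname{rank}(\mathbf B)\le k$, $u\ge2$, $1\le h\le K$ and $2u\Omega\le c_0h/\sqrt{K(m\vee h)}$, then
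$$\|\Phi_f(\boldsymbol\Xi)\|_u\le\|\mu\|(k+C\sqrt u)\,e^{h/u}.$$

*Proof.* Let $\mathcal D(\mathbf A)=\begin{pmatrix}0&\mathbf A\\ \mathbf A^\top&0\end{pmatrix}$. Then $\Phi_f(\mathbf A)=\frac12\operatorname{tr}f(\mathcal D(\mathbf A))$, which is entire. The Hermitian part of $\mathrm it\mathcal D(\mathbf A)$ is $-t\mathcal D(\operatorname{Im}\mathbf A)$, so
$$\|e^{\mathrm it\mathcal D(\mathbf A)}\|\le e^{|t|\,\|\operatorname{Im}\mathbf A\|}.$$
The derivative of $\Phi_f$ in a direction $\mathbf H$ is $\frac12\operatorname{tr}\{f'(\mathcal D(\mathbf A))\mathcal D(\mathbf H)\}$. Its modulus is therefore at most
$$\|\mu\|\,\Omega\,e^{\Omega\|\operatorname{Im}\mathbf A\|}\sqrt K\,\|\mathbf H\|_{\rm F}. \tag{A.7}$$

In (A.1), put $W=|\zeta|+\|\mathbf Z_2\|+\sqrt K$ and $U=2\chi W$. Each of $\|\operatorname{Im}\boldsymbol\Xi\|$, $\|\operatorname{Im}(\gamma\mathbf B)\|$ and $s\chi\sqrt K$ is at most $U$.

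Condition on $(\chi,\zeta)$. By (A.2), the conditional mean of $\Phi_f(\boldsymbol\Xi)$ is $\sum_{j\le k}f(\gamma\sigma_j(\mathbf B))$, whose modulus is at most $k\|\mu\|e^{\Omega U}$. Write $\mathbf Z_1,\mathbf Z_2$ as contractions of standard Gaussian vectors. By (A.7), the gradient with respect to those vectors has norm at most $C\|\mu\|e^{2\Omega U}$.

The Gaussian inequality $\|g-\mathbb Eg\|_u\le C\sqrt u\,\big\|\,|\nabla g|\,\big\|_u$ (Pisier, 1986) now gives
$$\|\Phi_f(\boldsymbol\Xi)\|_u\le\|\mu\|(k+C\sqrt u)\,(\mathbb Ee^{2u\Omega U})^{1/u}.$$
Finally, $2u\Omega U\le c_0h\{\chi^2/(m\vee h)+W^2/K\}$. For $0\le t\le c$, Gaussian concentration gives $\mathbb Ee^{t\chi^2}\le e^{Ctm}$ and $\mathbb Ee^{tW^2}\le e^{CtK}$. Since $\chi$ and $W$ are independent, $\mathbb Ee^{2u\Omega U}\le e^h$ for small $c_0$. ∎

## Appendix B: Minimax Optimality Results

Let $\mathbb Q$ be the law under which all covariate entries and responses are independent standard normal. Norms in this appendix are taken under $\mathbb Q$. Let $\ell_{\mathbf B}$ be the likelihood ratio of one observation with coefficient $\mathbf B$ and noise variance $1-\|\mathbf B\|_{\rm F}^2$. With $h_l$ the orthonormal Hermite polynomials, Mehler's formula reads
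$$\ell_{\mathbf B}(\mathbf X,Y)=\sum_{l\ge0}\|\mathbf B\|_{\rm F}^l\,h_l(Y)\,h_l\big(\langle\mathbf X,\mathbf B\rangle/\|\mathbf B\|_{\rm F}\big).$$
For a finite signed measure $\nu$ on $\{\|\mathbf B\|_{\rm F}\le1/5\}$, put $L_\nu=\int\prod_{j\le m}\ell_{\mathbf B}(\mathbf X_j,Y_j)\,d\nu(\mathbf B)$. Orthogonality gives
$$\|L_\nu\|_2^2=\iint(1-\langle\mathbf B,\mathbf B'\rangle)^{-m}\,d\nu\,d\nu. \tag{B.1}$$
The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$, acting on both $\mathbf X$ and $Y$, maps $\ell_{3\mathbf B}$ to $\ell_{\mathbf B}$. It is a contraction from $L^2$ to $L^4$ in every dimension (Nelson, 1973). Hence
$$\|L_\nu\|_4^2\le\iint(1-9\langle\mathbf B,\mathbf B'\rangle)^{-m}d\nu\,d\nu=\sum_{l\ge0}\binom{m+l-1}{l}9^l\Big\|\int\mathbf B^{\otimes l}d\nu\Big\|_{\rm F}^2. \tag{B.2}$$

Let $\xi=u_1v_1$, where $\mathbf u,\mathbf v$ are independent uniform unit vectors in $\mathbb R^{K'}$. The even moments of $u_1$ are bounded by those of $N(0,1/K')$. Since $|\xi|\le(u_1^2+v_1^2)/2$,
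$$\mathbb Ee^{K'|\xi|/2}\le2. \tag{B.3}$$

### B.1. Proof of Theorem 4.1(b)

*Step 1 (Removing the strong factors).* Call $j$ weak if $\theta_j\le c_1r^{-5}$, where $c_1$ is a small constant. Let $q$ be the number of weak indices. If $q=0$, then $(cr^{-12})^rN<1$ and there is nothing to prove.

Otherwise take
$$\mathbf B_i=\operatorname{diag}(\delta_1,\dots,\delta_{r-q})\oplus\mathbf W_i,\qquad \tau_i^2=1-\|\mathbf W_i\|_{\rm F}^2,$$
where $\mathbf W_i$ has size $K'=K-r+q\ge K/r$. The contribution of the first block is known and can be subtracted from the responses.

*Step 2 (Two spectra).* Let $y_1\le\dots\le y_q$ be the weak values of $\delta_j^2$. Set
$$a_l=(2l-1)^2y_l,\qquad f(x)=\prod_{l\le q}(x-a_l).$$
At the points $w_j=(2j)^2y_j$, monotonicity of the $y_l$ gives
$$(-1)^j\frac{f(w_j)}{f(0)}\ge\prod_{l\le q}\Big|1-\frac{4j^2}{(2l-1)^2}\Big|>|\cos\pi j|=1 .$$
The strict inequality follows from the infinite product for the cosine, whose omitted factors lie in $(0,1)$. Thus $f-f(0)$ changes sign between consecutive $w_j$. It has $q-1$ positive roots and the root zero.

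For $t\in\mathbb C$, let $x_1(t),\dots,x_q(t)$ be the roots of $f(x)=t$, and put
$$\mathbf W(t)=\sum_{j\le q}\sqrt{x_j(t)}\,\mathbf u_j\mathbf v_j^\top ,$$
where $(\mathbf u_j)$ and $(\mathbf v_j)$ are independent Haar orthonormal frames. Let $\pi_1$ and $\pi_0$ be the laws of $\mathbf W(0)$ and $\mathbf W(f(0))$. Drawing the $\mathbf W_i$ independently from these laws gives priors on $H_1$ and $H_0$.

*Step 3 (Moment tensors).* If $|t|\le a_q^q$, every root has modulus at most $2a_q$. This disc contains $f(0)$. Put $\rho=2q^2a_q$. The assumptions give
$$\rho\le8r^4\delta_1^2\le8c^2,\qquad m\rho/K'\le8c_1,$$
so both quantities can be made as small as needed. Also, $\|\mathbf W\|_{\rm F}^2\le\rho$ under both priors.

For an independent copy $\mathbf W'(t)$, the quantity $|\langle\mathbf W(t),\overline{\mathbf W'(t)}\rangle|$ is at most $\rho$ times an average of $q^2$ variables distributed as $|\xi|$. Hence, for every increasing convex $\varphi$,
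$$\mathbb E\varphi\big(|\langle\mathbf W(t),\overline{\mathbf W'(t)}\rangle|\big)\le\mathbb E\varphi(\rho|\xi|). \tag{B.4}$$

Let $M_l(t)=\mathbb E\mathbf W(t)^{\otimes l}$. By sign and permutation invariance, $M_l$ vanishes for odd $l$. For even $l$, its entries are symmetric homogeneous polynomials of degree $l/2$ in the roots. Among the elementary symmetric functions of the roots, only $e_q$ depends on $t$. Thus $M_l$ is a polynomial in $t$, and it is constant when $l<2q$.

By (B.4), $\|M_l(t)\|_{\rm F}^2\le\rho^l\mathbb E|\xi|^l$ on the disc. The Schwarz lemma gives
$$\|M_l(f(0))-M_l(0)\|_{\rm F}^2\le4\frac{f(0)^2}{a_q^{2q}}\,\rho^l\,\mathbb E|\xi|^l. \tag{B.5}$$

*Step 4 (Summation).* For $0\le z\le1/2$, Taylor's theorem gives
$$\sum_{l\ge2q}\binom{m+l-1}{l}z^l\le\frac{(m+2q)^{2q}}{(2q)!}(2z)^{2q}e^{2mz}.$$
Apply this with $z=9\rho|\xi|$. Use $|\xi|^{2q}\le(2q)!(4/K')^{2q}e^{K'|\xi|/4}$ and $18m\rho\le K'/4$. Then (B.2), (B.3) and (B.5) yield
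$$\|L_{\pi_1}-L_{\pi_0}\|_4^2\le8f(0)^2\Big\{\frac{144q^2(m+2q)}{K'}\Big\}^{2q}\le\prod_{j\text{ weak}}(Cr^6\theta_j)^2\le\frac{(Cr^{12})^r}{N}.$$

*Step 5 (Hellinger distance).* By (B.3) and (B.4), $\pi_1$ satisfies the conditions of Lemma B.1. Therefore
$$\mathbb E_{\mathbb Q}\big(\sqrt{L_{\pi_1}}-\sqrt{L_{\pi_0}}\big)^2\le\|L_{\pi_1}-L_{\pi_0}\|_4^2\,\|L_{\pi_1}^{-1}\|_2\le\frac{(Cr^{12})^r}{N}.$$
The total variation distance between the two $n$-fold mixtures is at most the square root of $n$ times this quantity. It is at most $1/2$ under the stated condition on $n$. ∎

### B.2. Proof of the Lower Bound in Theorem 4.3

*Step 1 (Priors).* With $c_2$ small, set
$$\bar\delta^2=c_2K/m\le c_2/r,\qquad k=\lceil\log_2(10nr)\rceil,\qquad \delta=\bar\delta\log r/(9k).$$
Let $P$ be a polynomial of degree at most $k$ that is bounded by one on $[\delta^2,\bar\delta^2]$. The extremal property of Chebyshev polynomials gives
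$$|P(0)|\le\Big(\frac{\bar\delta+\delta}{\bar\delta-\delta}\Big)^k\le e^{3k\delta/\bar\delta}=r^{1/3}.$$
By duality, evaluation at zero on polynomials of degree at most $k$ is represented by a signed measure $\nu^+-\nu^-$ on this interval, with total variation at most $r^{1/3}$.

Normalize $\nu^+$ to a probability measure $\mu_1$. Add a unit atom at zero to $\nu^-$ and normalize to obtain $\mu_0$. The two normalizing constants agree. Thus $\mu_0$ and $\mu_1$ share their first $k$ moments, and $\mu_0(\{0\})\ge r^{-1/3}$.

Independently across individuals, take
$$\mathbf B=\sum_{j\le r}\sqrt{x_j}\,\mathbf u_j\mathbf v_j^\top,\qquad\tau^2=1-\|\mathbf B\|_{\rm F}^2,$$
with Haar frames and with the $x_j$ drawn independently from $\mu_1$ or from $\mu_0$. The first prior is supported on $H_1$. For large $n$, the second falls outside $H_0$ with probability at most $ne^{-r^{2/3}}\le0.1$.

*Step 2 (Changing one factor).* Change the law of one $x_j$ from $\mu_1$ to $\mu_0$, and condition on all other factors, including their singular vectors. Subtract their contribution from the responses and rescale to unit variance. The remaining coefficient has squared norm at most $2\bar\delta^2$. Its singular vectors are uniform in spaces of dimension $K'=K-r+1\ge K/2$.

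Expand (B.1) for the difference of the two conditional priors. Odd terms vanish by symmetry, and terms of order at most $2k$ vanish by moment matching. The squared $L^2$ distance is therefore at most
$$\sum_{l>2k}\binom{m+l-1}{l}(2\bar\delta^2)^l\,\mathbb E|\xi|^l\le4^{-k}\,\mathbb Ee^{8m\bar\delta^2|\xi|}\le2\cdot4^{-k}.$$
So one replacement changes the law of the data by at most $2^{-k}$ in total variation. All $nr$ replacements change it by at most $0.1$. Every test has risk at least $0.8$. ∎

### B.3. Auxiliary Lemma

The following negative moment converts (B.2) into a Hellinger bound. A direct total variation bound would give only the square root of the required number of individuals.

**Lemma B.1.** There are universal $c_3,C_3$ such that the following holds. If a probability measure $\pi$ is supported on $\{\|\mathbf B\|_{\rm F}\le c_3\}$ and
$$\iint e^{C_3m|\langle\mathbf B,\mathbf B'\rangle|}\,d\pi\,d\pi\le2,$$
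then $\mathbb E_{\mathbb Q}L_\pi^{-2}\le2$.

*Proof.* Let $\nu$ be any probability measure on this ball, and put $\bar\ell=\int\ell_{\mathbf B}\,d\nu$. For small $c_3$, the explicit Gaussian density gives $\mathbb E\ell_{\mathbf B}^{-8}\le C$. By convexity, $\mathbb E\bar\ell^{-8}\le C$. Applying (B.2) with $m=1$ to $\nu$ minus a unit atom at zero gives
$$\|\bar\ell-1\|_4^2\le18\iint|\langle\mathbf B,\mathbf B'\rangle|\,d\nu\,d\nu .$$
For $2\le u\le4$ and $x>0$, we have $x^{-u}\le1-u(x-1)+C(x-1)^2(1+x^{-4})$. Since $\mathbb E\bar\ell=1$, the Cauchy–Schwarz inequality yields
$$\mathbb E\bar\ell^{-u}\le\exp\Big(C_2\iint|\langle\mathbf B,\mathbf B'\rangle|\,d\nu\,d\nu\Big). \tag{B.6}$$

Let $\ell_{\mathbf B}^{(j)}$ be the likelihood ratio of the first $j$ observations. Define
$$L_j=\int\ell_{\mathbf B}^{(j)}d\pi,\qquad V_j=\iint e^{3C_2m|\langle\mathbf B,\mathbf B'\rangle|}\,\ell_{\mathbf B}^{(j)}\ell_{\mathbf B'}^{(j)}\,d\pi\,d\pi .$$
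With $C_3=3C_2+2$, the hypothesis gives $\mathbb EV_j\le2$ for $j\le m$.

Put $\eta=1/(3m)$. Apply (B.6) to the posterior after $j$ observations, and then use Jensen's inequality. This gives
$$\mathbb E[L_{j+1}^{-u}\mid\text{first }j\text{ observations}]\le L_j^{-u}(V_j/L_j^2)^\eta .$$
Set $u_j=4(1-\eta)^{-(m-j)}-2$. Then $2\le u_j\le4$ and $(1-\eta)u_j=u_{j+1}+2\eta$. By Hölder's inequality,
$$\mathbb EL_{j+1}^{-u_{j+1}}\le\big(\mathbb EL_j^{-u_j}\big)^{1-\eta}\,2^\eta .$$
Since $L_0=1$ and $u_m=2$, induction proves the claim. ∎

## Appendix C: Proofs for Section 5

### C.1. Proof of Theorem 5.1

The representation (A.1) also holds for rectangular matrices. It gives
$$\mathbb E\boldsymbol\Xi_i\boldsymbol\Xi_i^\top=m(m+1)\mathbf B_i\mathbf B_i^\top,\qquad \mathbb E\|\boldsymbol\Xi_i\|^4\le Cm^2(m^2+p^2).$$
For independent centered matrices of size at most $p$, the type-two inequality for Schatten norms (Tomczak-Jaegermann, 1974) gives
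$$\mathbb E\Big\|\sum_i\mathbf A_i\Big\|^2\le C\log(2p)\sum_i\mathbb E\|\mathbf A_i\|^2 .$$
Include the coin flips in the summands. With probability at least $1-\alpha/3$, both $\widehat{\mathbf M}_C$ and $\widehat{\mathbf M}_R$ are then within $\eta$ of their means. These means have ranks $K_1,K_2$ and nonzero eigenvalues at least $\lambda$.

The condition on $n$ ensures $\eta\le\lambda/4$. Weyl's inequality gives $\widehat K_1=K_1$ and $\widehat K_2=K_2$. The Davis–Kahan theorem bounds both operator $\sin\Theta$ distances by $1/3$. Hence each $\widehat{\mathbf C}^\top\mathbf B_i\widehat{\mathbf R}$ has rank $r$, with $j$th singular value at least $8\delta_j/9$.

Condition on $I$ and on its data. For $i\notin I$, the discarded part of $\mathbf X_{ij}$ is independent of the projected covariate and can be absorbed into the noise. The projected data therefore satisfy Assumption 2.1. At least $n/4$ individuals remain, except with probability at most $4/n\le\alpha/3$. Theorem 4.1(a) completes the proof. ∎

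### C.2. Proof of Proposition 5.2

Let $\mathbf P$ be the orthogonal projection onto the antisymmetric tensors in $(\mathbb R^K)^{\otimes r}$. For independent, identically distributed matrices $\mathbf H_1,\dots,\mathbf H_{2r}$ with mean $\mathbf H$, define
$$T=\big\langle\mathbf P(\mathbf H_1\otimes\dots\otimes\mathbf H_r)\mathbf P,\ \mathbf P(\mathbf H_{r+1}\otimes\dots\otimes\mathbf H_{2r})\mathbf P\big\rangle .$$
Let $\mathbf M$ be the second-moment matrix of $\operatorname{vec}(\mathbf H_1)$. The two arguments of the inner product are independent, and their common second-moment matrix is an orthogonal compression of $\mathbf M^{\otimes r}$. Thus
$$\mathbb ET=e_r\big(\sigma_1^2(\mathbf H),\dots,\sigma_K^2(\mathbf H)\big),\qquad \mathbb ET^2\le\|\mathbf M\|_{\rm F}^{2r}. \tag{C.1}$$

Take the $\mathbf H_l$ to be averages of $Y_{ij}\mathbf X_{ij}$ over disjoint blocks of size $\lfloor m/(2r)\rfloor$. Then $\|\mathbf M\|_{\rm F}\le1+4rvK/m$. The mean of $T$ is zero under $H_0$ and at least $a^{2r}\prod_j\delta_j^2$ under $H_1$. Average over individuals and apply Chebyshev's inequality. ∎

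### C.3. Proof of Theorem 5.3

Constants in this proof may depend on $r$.

*Step 1 (Upper bound).* Write $\mathbf x_j=\operatorname{vec}(\mathbf X_j)$ and $\mathbf b=\operatorname{vec}(\mathbf B)$, so that $\|\mathbf b\|\le2$. From $J$ observations, form
$$\widehat{\mathbf b}=\sum_{l=0}^{J-1}(\mathbf I-\mathbf x_1\mathbf x_1^\top)\cdots(\mathbf I-\mathbf x_l\mathbf x_l^\top)\,\mathbf x_JY_J .$$
Independence gives $\mathbb E\widehat{\mathbf b}=\mathbf b-(\mathbf I-\boldsymbol\Sigma)^J\mathbf b$ and $\mathbb E\|\widehat{\mathbf b}\|^2\le K^{CJ}$.

Use $2r$ independent copies in (C.1). The resulting statistic has second moment at most $K^{CJ}$. Its mean is within $C2^{-J}$ of a quantity that is zero under $H_0$ and at least $\delta^{2r}$ under $H_1$. Taking $J=\lceil C\log(1/\delta)\rceil$ and averaging over individuals proves the upper bound.

*Step 2 (Two covariance structures).* For the lower bound, place $r-2$ singular values equal to $\delta$ in a known diagonal block, as in Appendix B.1. It remains to compare ranks one and two in dimension $K'=K-r+2$. Set $\rho=1/10$, and now let $J$ be the largest integer with $\rho^{J+1}\ge\delta$. We may assume $J\ge2$.

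Let $\mathbf A_\pm$ be the weighted adjacency matrix of a cycle on $0,1,\dots,J+1$. Give each edge $(l,l+1)$ weight $\rho$, and give the closing edge $(J+1,0)$ weight $\pm\epsilon$. Let $\mathbf S$ be the block of $\mathbf I+\mathbf A_\pm$ indexed by $1,\dots,J+1$. It does not depend on $\epsilon$. Choose
$$\epsilon=-\rho\,(\mathbf S^{-1})_{J+1,1}/(\mathbf S^{-1})_{J+1,J+1}.$$
The eigenvalues of $\mathbf S$ lie in $[0.8,1.2]$. Cramer's rule and $\det\mathbf S\le1$ give
$$|\epsilon|\le\rho(\rho/0.8)^J\le\rho,\qquad |(\mathbf S^{-1})_{J+1,1}|=\rho^J/\det\mathbf S\ge\rho^J .$$

For each individual, draw independent Haar frames $\mathbf U=(\mathbf u_1,\mathbf u_2)$ and $\mathbf V=(\mathbf v_1,\dots,\mathbf v_{J+1})$. Put $\mathbf E_l=\mathbf u_1\mathbf v_l^\top$ for $l\le J$ and $\mathbf E_{J+1}=\mathbf u_2\mathbf v_{J+1}^\top$. Let
$$\big(Y,\langle\mathbf X,\mathbf E_1\rangle,\dots,\langle\mathbf X,\mathbf E_{J+1}\rangle\big)\sim N(0,\mathbf I+\mathbf A_\pm),$$
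with the orthogonal components of $\mathbf X$ independent standard normal. This is an admissible regression with coefficient $\sum_l\beta_l\mathbf E_l$, where
$$\boldsymbol\beta=\mathbf S^{-1}(\rho,0,\dots,0,\pm\epsilon)^\top .$$
Its singular values are $\|(\beta_1,\dots,\beta_J)\|\ge\rho/2$ and $|\beta_{J+1}|$. With the plus sign, $\beta_{J+1}=0$. With the minus sign, $|\beta_{J+1}|\ge2\rho^{J+1}\ge\delta$. The two signs therefore give priors on $H_0$ and $H_1$.

*Step 3 (Cancellation).* Let $L_\pm$ be the mixture likelihood ratios for one individual relative to $\mathbb Q$. For an independent copy of the frames, set $\mathbf O=1\oplus(\langle\mathbf E_l,\mathbf E'_{l'}\rangle)_{l,l'}$. Gaussian integration gives
$$\|L_+-L_-\|_2^2=\sum_{s,s'\in\{+,-\}}ss'\;\mathbb E\det(\mathbf I-\mathbf A_s\mathbf O\mathbf A_{s'}\mathbf O^\top)^{-m/2}. \tag{C.2}$$
Call the $J$ edges that avoid vertex $0$ inner edges. Multiply their weights in the first matrix $\mathbf A_s$ by $t$, and expand in $t$.

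A monomial of degree less than $J$ in the inner weights omits some edge $(l,l+1)$. Changing the signs of $\mathbf v_{l+1},\dots,\mathbf v_{J+1}$ preserves the law of the frames. It reverses exactly two edge weights: the omitted edge and the closing edge. The expected coefficient of this monomial is therefore the same for both values of $s$. All terms of order less than $J$ cancel in (C.2).

*Step 4 (Remainder).* Let $w\le1$ be the operator norm of the second block of $\mathbf O$, and put $\mathbf D=1\oplus\sqrt w\,\mathbf I$. Then $\mathbf O=\mathbf D\widetilde{\mathbf O}\mathbf D$ with $\|\widetilde{\mathbf O}\|\le1$. For complex $|t|\le2/\sqrt w$,
$$\|\mathbf D\mathbf A_s(t)\mathbf D\|\le6\rho\sqrt w .$$
Hence every eigenvalue of $\mathbf A_s(t)\mathbf O\mathbf A_{s'}\mathbf O^\top$ has modulus at most $w/2$. On this disc, the determinant power is analytic and bounded by $e^{mJw}$. Cauchy's estimate for the terms of order at least $J$, evaluated at $t=1$, gives
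$$\|L_+-L_-\|_2^2\le8\,\mathbb E\big[w^{J/2}e^{mJw}\big].$$

We have $w\le\|\mathbf U^\top\mathbf U'\|\,\|\mathbf V^\top\mathbf V'\|$. Bound this product by half the sum of the squares, and bound each operator norm using $1/4$-nets. The spherical moment bound behind (B.3) then gives $\mathbb Ee^{c'Kw}\le e^{CJ}$ for some $c'>0$.

The assumptions allow us to take $mJ\le c'K/2$, $J\le\sqrt K$ and $K$ large. Since $w^{J/2}\le\{J/(c'K)\}^{J/2}e^{c'Kw/2}$,
$$\|L_+-L_-\|_2\le(CJ/K)^{J/4}\le K^{-J/16}.$$
The total variation distance for $n$ individuals is at most $nK^{-J/16}$. As $J\asymp\log(1/\delta)$, the lower bound follows. ∎
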